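# CertView: Differentially Private Error Bars at the Cost of the Queries a View Gets Wrong

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a curator attach valid error bars to an arbitrary private view without paying again for the queries that the view already answers well? We show that this is possible under approximate differential privacy.

Let $W$ be any list of $k$ counting queries fixed in advance, and let a view or synthetic dataset propose an answer to each. We give an $(\epsilon,\delta)$-private algorithm, CertView, for $0<\epsilon\le1$ and $0<\delta\le 1/2$. It corrects some of the answers and publishes a radius $w$. With probability at least $1-\delta$, every final answer is within $w$ of the truth, and

$$
w\le\min_{B\subseteq W}\Big\{5\cdot(\text{largest error of the view outside }B)+O\big(\log^6(k/\delta)\big)\,\frac{1+\gamma_2(B)}{\epsilon}\Big\}.
$$

The factorization norm $\gamma_2(B)$ governs the error of the best matrix mechanism that is told $B$ beforehand. Discovering the failing queries privately therefore costs only a polylogarithmic factor. This factor depends on neither the number of records nor the domain size.

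We also prove a lower bound for every counting workload $W$. If $\delta\le\epsilon/(240\sqrt k)$ and the reference database is sufficiently dense, merely distinguishing exact answers from answers that are wrong by more than $\tau$ requires $\tau+1=\Omega(\gamma_2(W)/\epsilon)$.

## 1 Introduction

An analyst who explores a sensitive table through a private summary has to know which answers can be trusted. Kato et al. [1] call this requirement *analytical reliability* and make it a design goal of their materialized view, HDPView. They observe that generative models such as PrivBayes [2] are often accurate but come without error bounds. Workload optimizers [3, 4] have error bounds, but they must be told which queries deserve the privacy budget. HDPView's own bound applies to its particular partitions and involves uniformity parameters of the private data.

Can reliability be added to any view after the fact, and what does it cost? We ask for a method with three properties.

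- **Validity for any view.** The error bars hold for every database, including one that the view describes badly.
- **No declared failures.** The method receives a large family of queries, such as all range queries, and finds out by itself where the view is wrong.
- **Workload-optimal noise.** It pays only for the failing queries, at the price that an optimizer designed for those queries would pay.

Existing general tools meet only part of this goal. The sparse vector technique finds an unknown failing set $B$, but its noise grows as $\sqrt{|B|}$ even when the queries in $B$ are strongly related. The matrix mechanism exploits such relations through correlated noise, but it needs its workload in advance.

**Our proposal.** CertView learns the correlated noise and the failing set together. It tests a small random sample of the queries and designs noise for those that fail. It then uses that design to test a sample twice as large. The main step shows that a design fitted to sampled failures also protects each record on the failures that have not yet been seen.

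**Contributions.** Our results are as follows.

1. CertView is private on all inputs (Theorem 1), and it satisfies the bound in the abstract for every workload, view and database (Theorem 2). Up to logarithmic factors, this bound is at least as good as those of the sparse vector technique, its per-record refinement and the matrix mechanism. It can be polynomially smaller than all three at once.
2. For every counting workload, checking a view is as costly as answering the workload, up to the usual $\sqrt{\log(1/\delta)}$ factor. This holds for small $\delta$ and databases of unrestricted size (Theorem 3).
3. For range queries on a constant number of attributes, a version with a relaxed factorization norm needs only semidefinite programs whose size is polynomial in the dimension and the attribute sizes (Section 6.3).

**Preview of result.** Table 1 compares the guarantees.

*Table 1. Noise term when the view is accurate outside a set $B\subseteq W$. Logarithmic factors and $1/\epsilon$ are omitted.*

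| Method | Must know $B$ | Noise term |
|---|---|---|
| Sparse vector [9, 10] | no | $\sqrt{\lvert B\rvert}$ |
| Per-record sparse vector [11, 12] | no | $\max_x\big(\sum_{q\in B}q(x)\big)^{1/2}$ |
| Matrix mechanism on $W$ [3, 6] | no | $\gamma_2(W)$ |
| Matrix mechanism on $B$ | yes | $\gamma_2(B)$ |
| **CertView** | **no** | $1+\gamma_2(B)$ |

## 2 Related Works

**Error bounds for private summaries.** AIM [14] derives confidence bounds from the measurements made by its own generator. DP-PQD [15] tests a black-box synthetic dataset on a given query. A curator can also release the largest error over a batch, as in the private validation of Ngo and Kim [16]. This corresponds to $B=\emptyset$ in our bound, so one bad query widens every bar.

Fingerprinting codes [18] give lower bounds for checking a worst-case workload. PrivCert [17] gives a pure-privacy lower bound for certifying many statements when records can realize every support pattern. Our lower bound applies to each workload separately.

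**Sparse vector techniques.** The sparse vector technique [9, 10] charges only for queries that cross a threshold. Kaplan, Mansour and Stemmer [11] charge a record only for the crossing queries that contain it; see also [12, 13]. These methods do not exploit linear relations among the queries. They have smaller logarithmic factors than ours and accept adaptively chosen queries, whereas we require a fixed list. Private multiplicative weights [10] has an incomparable bound that grows with the number of records.

**Optimization of given workloads.** The matrix mechanism [3] and HDMM [4] design measurements for a declared workload. Factorization mechanisms are nearly optimal for large databases [5, 6]. We use the covariance form of the design problem, studied by Nikolov and Tang [7]. Our lower bound also uses their idea of obtaining a factorization from likelihood ratios.

Nikolov, Tang and Ullman [8] compete with the factorization norm of an entire nonadaptive query stream. Here the workload to be paid for is a secret subset of the queries, and what we learn about it depends on our own noise.

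**Learning from samples.** We borrow leave-one-out symmetrization from Haussler, Littlestone and Warmuth [19], and repeated doubling of a uniform row sample from Cohen et al. [20]. The leave-one-out formula for ridge regression and confidence boosting by validation are classical. We prove the forms that we need.

## 3 Preliminaries

### 3.1 Notation

A database is a count tensor $X\in\mathbb Z_{\ge0}^{\Omega}$ over a finite set $\Omega$ of cells. A linear query is a function $q:\Omega\to[-1,1]$, with answer $q(X)=\sum_xq(x)X(x)$. It is a *counting query* if its values are $0$ and $1$.

A workload $W$ is an indexed list of $k\ge2$ linear queries. For $E\subseteq W$, write $c_x^E=(q(x))_{q\in E}$ for the contribution of one record in cell $x$.

The factorization norm of $B\subseteq W$ is

$$
\gamma_2(B)=\min\Big\{\max_{q\in B}\|u_q\|\;:\;q(x)=\langle u_q,v_x\rangle,\ \|v_x\|\le1\text{ for all }q\in B,\ x\in\Omega\Big\},
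$$

where the vectors lie in any real Hilbert space, and $\gamma_2(\emptyset)=0$. It is a norm on matrices and cannot increase when rows are removed. Taking the $u_q$ orthogonal shows that it is at most the largest Euclidean norm of a column. Hence $\gamma_2(B)$ is at most each of the first three entries of Table 1.

If $Y$ is a sum of independent $[0,1]$-valued variables with mean $\mu$, then

$$
\Pr[Y>2\mu+L]\le e^{-L},\qquad \Pr[\mu>2Y+2L]\le e^{-L}. \tag{1}
$$

These bounds follow from $\mathbb Ee^{Y}\le e^{2\mu}$ and $\mathbb Ee^{-Y}\le e^{-\mu/2}$.

### 3.2 Differential Privacy

Two databases are neighbors if one is obtained by adding a record to the other.

**Definition 1.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private (DP) if, for all neighbors $X,X'$ and all events $\mathcal S$,

$$\Pr[\mathcal M(X)\in\mathcal S]\le e^\epsilon\Pr[\mathcal M(X')\in\mathcal S]+\delta.$$

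We use adaptive Gaussian composition for a fixed pair of inputs.

**Fact 1** (Bun and Steinke [21]). Suppose that a mechanism makes at most $R$ adaptive Gaussian releases. Given any history, suppose that the next release has the same covariance $K$ on $X$ and on $X'$, and that its two means differ by a vector $y$ with $y^\top K^{-1}y\le s$. Put $\rho=Rs/2$. Then, for every $L>0$, the two output laws satisfy the DP inequality in both directions with parameters $(\rho+2\sqrt{\rho L},\,e^{-L})$.

## 4 Problem Formulation

### 4.1 Certification as Optimization

**Foundation.** A view supplies public reference answers $a=(a_q)_{q\in W}$, with errors $e_q=q(X)-a_q$. We make no assumption about these answers. If a private mechanism produced them, its budget composes with ours in the usual way.

Suppose that we replace the answers in a set $B$ by fresh private measurements. The remaining *view error* is

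$$\mathrm{VE}(B)=\max_{q\in W\setminus B}|e_q|,\qquad \mathrm{VE}(W)=0.$$

If $B$ is public, we can add Gaussian noise to $\sum_xX(x)v_x$ and take inner products with the $u_q$. This answers $B$ with perturbation error $\gamma_2(B)/\epsilon$, up to logarithmic factors.

**Problem.** We want to compete with

$$\min_{B\subseteq W}\Big\{\mathrm{VE}(B)+\frac{1+\gamma_2(B)}{\epsilon}\Big\}. \tag{2}$$

HDPView balances approximation against perturbation over partitions of the domain. Problem (2) balances them over subsets of the workload.

**Challenges.** The minimizer of (2) depends on the private data. Finding it first with the sparse vector technique already incurs the larger error in Table 1. Designing noise directly from the true failing set is not private in general, because the covariance can reveal that set.

### 4.2 Certified View Definition

A *certified view* consists of answers $\tilde a=(\tilde a_q)_{q\in W}$ and a public radius $w$. It is *valid* if $|\tilde a_q-q(X)|\le w$ for all $q\in W$.

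A valid certified view also gives individual error bars for the unmodified view, because

$$|e_q|\le|\tilde a_q-a_q|+w\le|e_q|+2w.$$

## 5 Proposed Algorithm

### 5.1 Overview

Fix $0<\epsilon\le1$ and $0<\delta\le1/2$, and put

$$L=\lceil20\ln(k/\delta)\rceil,\qquad T=\lceil\log_2k\rceil,\qquad\sigma=40L^2/\epsilon.$$

Then $L\ge28$ and $T+1\le L$.

The algorithm has three nested loops.

- An *attempt* guesses the factorization norm of the failing set.
- A *pass* answers some of the unresolved queries and defers the others.
- A *round* estimates the active queries and flags those that disagree with the view. Only the flags of a random sample affect later steps.

The sampled flagged queries form a *plan* $(D_0,\dots,D_L)$ for the next round. The sampling rate doubles until it reaches one. Section 5.2 defines when a set *covers* a query, and Section 5.3 defines Estimate.

```
Algorithm 1: CertView(X, W, a, ε, δ)

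for G = 1, 2, 4, ..., 2^T do                          // attempt
    λ ← 2L²G²;  Z ← 4σL²G;  θ ← 3ZL²;  U ← W
    repeat L times                                    // pass
        A ← U;  D_0, ..., D_L ← ∅
        for t = 0, ..., T do                          // round
            θ ← θ + 3Z;  p ← 2^(t−T)
            (q̂ : q ∈ A) ← Estimate(X, A, D_0, ..., D_L)
            F ← { q ∈ A : |q̂ − a_q| > θ }
            sample R_0 ⊆ A at rate p
            sample R_1, ..., R_L ⊆ A at rate p/L
            D_j ← F ∩ R_j  for j = 0, ..., L
            if t < T then
                A ← { q ∈ A : each of D_1, ..., D_L covers q }
        ã_q ← q̂ for q ∈ F;   ã_q ← a_q for q ∈ A \ F
        U ← U \ A
    if U = ∅ then return (ã, w = 7ZL²)
return (a, w = ∞)
```

Sampling at a given rate includes each element independently with that probability. All samples and noise variables are drawn afresh. There are at most $L^3$ rounds in total, and $\theta\le6ZL^2$ throughout an attempt.

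### 5.2 Leave-One-Out Prediction

We state the noise design problem in a form that also allows relaxations. Fix a public set $\mathcal P$ of positive semidefinite $W\times W$ matrices with diagonal entries at most one. It must contain $c_x^W(c_x^W)^\top$ for every cell $x$. In the *exact model*, it consists of just these matrices.

For nonempty $E\subseteq W$, define

$$
\mathcal C(E)=\big\{\Theta\succeq0:\ \Theta_{qq}\le1\ (q\in E),\quad \operatorname{tr}(\Theta P_{EE})\le1\ (P\in\mathcal P)\big\},
$$

$$
h(E)=\min\{\operatorname{tr}\Theta^{-1}:\Theta\in\mathcal C(E),\ \Theta\succ0\}. \tag{3}
$$

The set $\mathcal C(E)$ is compact and convex, and it contains $I/|E|$. The objective is strictly convex and diverges at singular matrices, so the minimizer exists and is unique. Let $\Sigma_E$ be its inverse. By construction,

$$(c_x^E)^\top\Sigma_E^{-1}c_x^E\le1\qquad\text{for every }x. \tag{4}$$

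Define

$$\Gamma(B)^2=\max_{\emptyset\ne E\subseteq B}\frac{h(E)}{|E|},\qquad\Gamma(\emptyset)=1.$$

Then $\Gamma$ is monotone and $1\le\Gamma(B)\le\sqrt k$. In the exact model,

$$\Gamma(B)^2\le1+\gamma_2(B)^2. \tag{5}$$

To see this, take an optimal factorization of $B$ and let $K=I+(\langle u_q,u_{q'}\rangle)_{q,q'\in E}$. Then $K\succeq I$ and $K\succeq c_x^E(c_x^E)^\top$ for every $x$. Hence $K^{-1}\in\mathcal C(E)$, and $\operatorname{tr}K\le|E|(1+\gamma_2(B)^2)$.

For $q\notin D$, write

$$\Sigma_{D\cup\{q\}}=\begin{pmatrix}S&b\\ b^\top&v\end{pmatrix}, \tag{6}$$

where the last coordinate belongs to $q$. The first lemma bounds the change in the optimal design by the variance of the added query.

**Lemma 1.** For nonempty $D$ and $q\notin D$, we have $\|\Sigma_D^{-1/2}(S-\Sigma_D)\|_F^2\le v$.

*Proof.* Put $E=D\cup\{q\}$. First-order optimality in (3) gives

$$\operatorname{tr}(\Sigma_E^2\Theta)\le h(E)\qquad\text{for all }\Theta\in\mathcal C(E).$$

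Apply this to $\Sigma_D^{-1}$ padded with zeros. The $D\times D$ block of $\Sigma_E^2$ is $S^2+bb^\top$, so $\operatorname{tr}(S^2\Sigma_D^{-1})\le h(E)$.

By the Schur complement formula, $S^{-1}$ padded with zeros is at most $\Sigma_E^{-1}$ in the semidefinite order. Thus $S^{-1}\in\mathcal C(D)$, and $h(D)\le\operatorname{tr}S$. The squared norm in the lemma equals

$$\operatorname{tr}(S^2\Sigma_D^{-1})-2\operatorname{tr}S+h(D)\le h(E)-\operatorname{tr}S=v.\qquad\square$$

**Definition 2.** A set $D$ *covers* $q$ if $(\Sigma_{D\cup\{q\}})_{qq}\le\lambda$.

If $q\notin D$, put $\alpha_{D,q}=(S+\lambda I)^{-1}b$, using (6). If $q\in D$, let $\alpha_{D,q}$ be the coordinate vector of $q$. The *residual* of $q$ and its *load* on a cell $x$ are

$$r_{D,q}(x)=q(x)-\alpha_{D,q}^\top c_x^D,\qquad \ell_{D,q}(x)=\mathbf 1[D\text{ covers }q]\;r_{D,q}(x)^2.$$

Since $\Sigma_{\{q\}}=1$, the empty set covers every query, and the residual is then $q$ itself.

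The coefficients $\alpha_{D,q}$ are computed from the design for $D\cup\{q\}$, which treats all its queries symmetrically. They will be applied to a measurement with covariance proportional to $\Sigma_D$, which is shared by all $q$. Lemma 1 lets us pass between the two designs.

**Lemma 2.**

(a) If $D$ covers $q$, then $\alpha_{D,q}^\top\Sigma_D\alpha_{D,q}\le3\lambda$.

(b) For every $E\subseteq W$ and every cell $x$, we have $\sum_{q\in E}\ell_{E\setminus\{q\},q}(x)\le4\lambda$. In particular, every individual load is at most $4\lambda$.

*Proof.* (a) The claim is immediate if $q\in D$ or $D=\emptyset$. Otherwise, write $\alpha=\alpha_{D,q}$. Then

$$\alpha^\top(S+\lambda I)\alpha=b^\top(S+\lambda I)^{-1}b\le b^\top S^{-1}b\le v\le\lambda.$$

Hence $\alpha^\top S\alpha\le\lambda$ and $\|\alpha\|\le1$. For $y=\alpha^\top\Sigma_D\alpha$, Lemma 1 gives

$$y=\alpha^\top S\alpha+(\Sigma_D^{1/2}\alpha)^\top\Sigma_D^{-1/2}(\Sigma_D-S)\alpha\le\lambda+\sqrt{y\lambda}.$$

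This implies $y\le3\lambda$.

(b) Put $K=\Sigma_E+\lambda I$ and $c=c_x^E$. Block inversion at coordinate $q$ gives

$$r_{E\setminus\{q\},q}(x)=s_q\,(K^{-1}c)_q,\qquad s_q=v+\lambda-b^\top(S+\lambda I)^{-1}b.$$

If $q$ is covered, then $0<s_q\le2\lambda$. Since $K\succeq\lambda I$ and $K\succeq\Sigma_E$, inequality (4) bounds the total load by

$$4\lambda^2\,c^\top K^{-2}c\le4\lambda\,c^\top K^{-1}c\le4\lambda.\qquad\square$$

**Lemma 3.** Let $F\subseteq W$ be fixed, and sample $D\subseteq F$ at rate $\rho>0$. Then:

(a) For every cell $x$, we have $\mathbb E\sum_{q\in F}\ell_{D,q}(x)\le4\lambda/\rho$.

(b) The expected number of queries in $F$ not covered by $D$ is at most $|F|\,\Gamma(F)^2/\lambda$.

*Proof.* The event $q\in D$ is independent of $D\setminus\{q\}$. Therefore, for any function $f$,

$$\mathbb E\sum_{q\in F}f(D\setminus\{q\},q)=\frac1\rho\,\mathbb E\sum_{q\in D}f(D\setminus\{q\},q). \tag{7}$$

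For (a), note that $\ell_{D,q}(x)\le\ell_{D\setminus\{q\},q}(x)$, because the left side vanishes when $q\in D$. Now apply (7) and Lemma 2(b).

For (b), coverage depends only on $D\cup\{q\}$. The number of $q\in D$ with $(\Sigma_D)_{qq}>\lambda$ is at most $|D|\,\Gamma(F)^2/\lambda$. Apply (7) and use $\mathbb E|D|=\rho|F|$. $\square$

Part (a) does not involve $\Gamma(F)$. This is why privacy will hold even when the guess $G$ is too small.

### 5.3 Random Doubling

Estimate uses $D_1,\dots,D_L$ as candidate predictors and $D_0$ as a validation set. Each cell chooses the predictor that gives it the least validation load:

$$j(x)=\arg\min_{1\le j\le L}\sum_{q\in D_0}\ell_{D_j,q}(x).$$

Ties go to the smallest index. Given the plan, this choice depends on no other record.

For $1\le j\le L$ and $q\in A$, the procedure computes

$$
y_j=\sum_{x:\,j(x)=j}X(x)\,c_x^{D_j}+\mathcal N(0,\sigma^2\Sigma_{D_j}),
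$$

$$
z_q=\sum_xX(x)\,r_{D_{j(x)},q}(x)+\mathcal N(0,\sigma^2\lambda L),
$$

and returns

$$\hat q=z_q+\sum_{j=1}^L\alpha_{D_j,q}^\top y_j.$$

Every active query is covered by all $L$ predictors. Given the past, $\hat q$ is therefore Gaussian with mean $q(X)$. By Lemma 2(a), its variance is at most $4\sigma^2\lambda L=Z^2/(2L)$.

Call a round *accurate* if $|\hat q-q(X)|\le Z$ for every $q\in A$, sampled or not. The Gaussian tail bound gives

$$\Pr[\text{the round is not accurate}\mid\text{the past}]\le2ke^{-L}. \tag{8}$$

The *opened* queries of a round are $O=R_0\cup\dots\cup R_L$. The next lemma bounds their load on any one record.

**Lemma 4.** Fix a cell $x$ and a round. Let $(D_j)$ be the plan passed to Estimate in this round. Let $F^-$ be the flagged set of the preceding round of the pass, with $F^-=W$ when $t=0$. With probability at least $1-(2L+2)e^{-L}$,

$$\sum_{q\in O\cap F^-}\ell_{D_{j(x)},q}(x)\le516\,\lambda L. \tag{9}$$

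*Proof.* If $t=0$, every load is at most one and $\mathbb E|O|\le2$. The claim follows from (1).

Otherwise, let $p$ be the rate of the preceding round, and condition on the run up to the computation of $F^-$. The sets $D_0,\dots,D_L$ are then independent samples of $F^-$. Define

$$\Lambda_j=\frac1{4\lambda}\sum_{q\in F^-}\ell_{D_j,q}(x),\qquad \widehat\Lambda_j=\frac1{4\lambda}\sum_{q\in D_0}\ell_{D_j,q}(x).$$

Each normalized load lies in $[0,1]$. Lemma 3(a) gives $\mathbb E[p\Lambda_j]\le L$. By Markov's inequality and independence, some $j$ has $p\Lambda_j\le3L$, except with probability $3^{-L}$.

Now condition also on $D_1,\dots,D_L$. Except with probability $2Le^{-L}$, (1) gives, for every $j$,

$$\widehat\Lambda_j\le2p\Lambda_j+L,\qquad p\Lambda_j\le2\widehat\Lambda_j+2L.$$

Hence $\widehat\Lambda_{j(x)}\le7L$ and $p\Lambda_{j(x)}\le16L$.

The current round opens each active query independently with probability at most $4p$. So the left side of (9), divided by $4\lambda$, has conditional mean at most $64L$. By (1), it exceeds $129L$ with probability at most $e^{-L}$. $\square$

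### 5.4 Privacy Accounting

The threshold rises in every round. Consequently, any query that could be flagged now was already flagged in the preceding round, provided the rounds are accurate. Lemma 4 controls the load of those queries. The other queries stay below the threshold on both neighboring databases.

**Theorem 1.** CertView is $(\epsilon,\delta)$-DP for every workload $W$, every reference $a$ and every choice of $\mathcal P$ allowed in Section 5.2.

*Proof.* Fix neighbors $X,X'$ that differ in cell $x$. For a round with threshold $\theta$, define

$$N=\big\{q:\max(|q(X)-a_q|,\ |q(X')-a_q|)>\theta-Z\big\}.$$

This set is determined by the pair of databases and the index of the round.

We define an auxiliary mechanism $\mathcal M^\circ$ for this pair. It follows Algorithm 1, with these changes in each round.

1. It draws the samples $R_0,\dots,R_L$ first.
2. It halts if $\sum_{q\in O\cap N}\ell_{D_{j(x)},q}(x)>516\lambda L$, where $(D_j)$ is the current plan.
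3. Otherwise, it releases all $y_j$ and the values $z_q$ for $q\in O\cap N$. It computes the flags of these queries and treats all other queries as unflagged.

*The auxiliary mechanism is private for this pair.* Given the history and the samples, the halting test is the same on both inputs. Changing the input shifts $y_{j(x)}$ by $\pm c_x^{D_{j(x)}}$ and leaves the other $y_j$ unchanged. It shifts each $z_q$ by $\pm r_{D_{j(x)},q}(x)$.

All opened queries are covered, so their squared residuals equal their loads. By (4) and the halting test, Fact 1 applies with $s=517/\sigma^2$ and $R=L^3$. Here

$$\rho=\frac{517L^3}{2\sigma^2}\le\frac{\epsilon^2}{6L},\qquad \rho+2\sqrt{\rho L}\le\epsilon.$$

Thus $\mathcal M^\circ(X)$ and $\mathcal M^\circ(X')$ satisfy the DP inequalities with parameters $(\epsilon,e^{-L})$.

*The two mechanisms almost always agree.* Run CertView and $\mathcal M^\circ$ on the same input, either $X$ or $X'$, with the same randomness. Suppose that every round of CertView is accurate and satisfies (9).

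Accuracy gives $F\subseteq N$. For $t\ge1$, it also gives $A\cap N\subseteq F^-$. Indeed, a query in $A\cap N$ was active in the preceding round. Its estimate in that round differed from $a_q$ by more than

$$(\theta-Z-1)-Z\ge\theta-3Z,$$

and $\theta-3Z$ was the threshold of that round. For $t=0$, the inclusion is trivial.

Assume inductively that the two runs have the same plan and active set. By (9), $\mathcal M^\circ$ does not halt. Since $F\subseteq N$, it computes the same set $F\cap O$ as CertView, and hence the same next plan and active set. When $t=T$ we have $O=A$, so it also records the same answers. The final outputs therefore agree.

By (8) and Lemma 4, the supposed event fails with probability at most

$$\beta=L^3(2k+2L+2)e^{-L}\le2kL^4e^{-L}\le2ke^{-L/2}\le\delta/10.$$

We used $L^4\le e^{L/2}$ for $L\ge28$. CertView consequently satisfies the DP inequality with additive term $e^{-L}+(1+e^\epsilon)\beta\le\delta$. $\square$

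### 5.5 Error Analysis

It remains to show that a large enough guess resolves every query. The reason is that each pass defers at most half of the remaining failures in expectation.

**Theorem 2.** For every $X$, $W$ and $a$, the following statements hold together with probability at least $1-\delta$.

1. The certified view returned by CertView is valid.
2. Every query whose answer is changed has $|e_q|>3w/7$.
3. For every $B\subseteq W$,
$$w\le\max\Big\{5\,\mathrm{VE}(B),\ \frac{2240\,L^6\,\Gamma(B)}{\epsilon}\Big\}.$$

In the exact model, $\Gamma(B)\le1+\gamma_2(B)$.

*Proof.* By (8), all rounds are accurate except with probability $\delta/10$. On that event, a changed answer has error at most $Z$. An unchanged answer has error at most $\theta+Z\le7ZL^2=w$. A flagged query has $|e_q|>\theta-Z>3ZL^2=3w/7$. This proves the first two statements.

Call a guess $G$ *sufficient* if some set $B$ satisfies

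$$\Gamma(B)\le G,\qquad\mathrm{VE}(B)\le3ZL^2.$$

Consider an attempt with such a guess. Let $U_i$ be the unresolved set at the start of pass $i$, and let $\theta_i$ be the threshold in its first round. Define

$$H_i=\{q\in U_i:|e_q|>\theta_i-Z\}.$$

Then $H_i\subseteq B$. In an accurate round of pass $i$, the flagged set lies in $H_i$.

Condition on the run up to the flags of such a round. By Lemma 3(b), applied to each of the $L$ new predictors, the expected number of flagged queries removed from $A$ is at most

$$L\,|H_i|\,G^2/\lambda=|H_i|/(2L).$$

Every query in $H_{i+1}$ was removed in some round of pass $i$. Its error exceeds the threshold of that round by more than $2Z$. If that round was accurate, the query was flagged when it was removed.

Let $I_i$ indicate that all rounds of this attempt before pass $i$ were accurate. Summing over the $T\le L$ rounds that remove queries gives

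$$\mathbb E\big[I_{i+1}|H_{i+1}|\big]\le\tfrac12\,\mathbb E\big[I_i|H_i|\big].$$

Hence $\Pr[I_L=1\text{ and }H_L\ne\emptyset]\le k2^{1-L}\le\delta/10$.

If $H_L=\emptyset$ and the last pass is accurate, nothing is flagged in that pass. All its predictors are then empty and cover every query. No query is deferred, and the attempt returns a certified view.

Finally, choose $B$ to minimize the bound in statement 3. This choice depends only on $X$, $W$ and $a$. Since $3ZL^2=12\sigma L^4G$, let $G^*$ be the least power of two that is at least

$$\max\Big\{\Gamma(B),\ \frac{\mathrm{VE}(B)}{12\sigma L^4}\Big\}.$$

The guess $G^*$ is sufficient. The guess $2^T$ is also sufficient, as witnessed by the set $W$. Except with total probability $\delta/5$, the algorithm therefore stops no later than the guess $\min(G^*,2^T)$. In that case,

$$w\le28\sigma L^4G^*\le\max\Big\{56\sigma L^4\,\Gamma(B),\ \tfrac{14}3\mathrm{VE}(B)\Big\}.$$

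Substituting $\sigma=40L^2/\epsilon$ proves statement 3. The bound for the exact model follows from (5). $\square$

The theorem is useful even without a view. With $a=0$, it answers any counting workload with error

$$\min_{\tau\ge0}\Big\{5\tau+\frac{O(L^6)}{\epsilon}\big(1+\gamma_2(\{q:q(X)>\tau\})\big)\Big\}.$$

Only the queries with large answers on the actual database contribute to the factorization norm.

## 6 Evaluation

Our evaluation is analytical. It addresses three questions.

- Can error bars be obtained for less than the factorization norm?
- What does Theorem 2 give for range queries?
- What time and space does the algorithm need?

### 6.1 Effectiveness

One might hope that checking a view is much easier than correcting it. We rule this out even for a weak form of checking, which has to recognize only answers that are exactly right.

**Definition 3.** A *checker with slack $\tau$* for a reference $a$ outputs a set of cleared queries. For every database $X$ and every $q\in W$, it must satisfy:

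- If $q(X)=a_q$, then $q$ is cleared with probability at least $2/3$.
- If $|q(X)-a_q|>\tau$, then $q$ is cleared with probability at most $1/3$.

For example, suppose that error bars $w_q$ satisfy $|e_q|\le w_q\le C|e_q|+\tau$ with probability $2/3$ for each $q$. Clearing the queries with $w_q\le\tau$ gives a checker, however large $C$ is.

**Theorem 3.** Let $W$ be any workload of $k$ counting queries, and let $0<\epsilon\le1$ and $0\le\delta\le\epsilon/(240\sqrt k)$. Let $Y$ have the same number of records in every cell, and suppose that this number is sufficiently large in terms of $W$ and $\epsilon$. Every $(\epsilon,\delta)$-DP checker for the reference $a_q=q(Y)$ has

$$\tau+1\ge\frac{\gamma_2(W)}{51840\,\epsilon}.$$

*Proof.* We turn the checker into a factorization of $W$. All errors are integers, so we may take $\tau$ to be an integer. We may also assume that $W$ is not the zero matrix, so that $\gamma:=\gamma_2(W)\ge1$.

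*Step 1: a distribution of databases.* Take an optimal factorization, and let $V$ be the matrix with columns $v_x$. On $\mathbb Z^\Omega$, define

$$\mu(z)\propto\exp(-z^\top Hz/2),\qquad H=\frac{\epsilon^2}{2}(V^\top V+I).$$

We use a standard consequence of Poisson summation [22]. For every lattice $\mathcal L\subset\mathbb R^\Omega$, of any rank, and every $s\in\mathbb R^\Omega$,

$$\sum_{z\in\mathcal L+s}e^{-z^\top Hz/2}\le\sum_{z\in\mathcal L}e^{-z^\top Hz/2}. \tag{10}$$

Every nonempty level set of $q$ in $\mathbb Z^\Omega$ is a coset of its kernel. By (10), zero is therefore a most likely value of $q(z)$. Write $\pi_q=\Pr[q(z)=0]$.

Completing the square and applying (10) gives $\mathbb Ee^{u^\top z}\le e^{u^\top H^{-1}u/2}$ for all $u$. Since $\mu$ is symmetric, it follows that

$$\mathbb E\,q(z)^2\le u_q^\top VH^{-1}V^\top u_q\le2\gamma^2/\epsilon^2.$$

With probability at least $1/2$, the value $q(z)$ thus lies in $[-2\gamma/\epsilon,\,2\gamma/\epsilon]$. This interval contains at most $5\gamma/\epsilon$ integers, so

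$$\pi_q\ge\frac{\epsilon}{10\gamma}. \tag{11}$$

Let $\mathbf e_x$ be the unit tensor at $x$, and put $g_x(z)=\mu(z-\mathbf e_x)/\mu(z)$. Then $\mathbb Eg_x=1$. Completing the square and translating the lattice by $2\mathbf e_x$ gives

$$\mathbb Eg_x^2=e^{H_{xx}}\le e^{\epsilon^2}. \tag{12}$$

*Step 2: a statistic that responds to one record.* Draw $z\sim\mu$, and run the checker on $Y+z$ with negative entries replaced by zero. Let $C$ be the cleared set, and let $P_z$ be its law given $z$. Take $Y$ large enough that a negative entry occurs with probability $\zeta\le\epsilon/(120\gamma)$. By (11), $\zeta\le\pi_q/12$.

Define

$$\kappa_q=\Pr[q\in C,\ q(z)=0]-\Pr[q\in C,\ q(z)=\tau+1].$$

The two guarantees of the checker imply

$$\kappa_q\ge\tfrac23(\pi_q-\zeta)-\big(\tfrac13\pi_q+\zeta\big)\ge\pi_q/6.$$

Let $f_q(z,C)=\mathbf 1[q\in C\text{ and }1\le q(z)\le\tau+1]$. Since $q(x)$ is zero or one,

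$$\mathbb Ef_q(z+\mathbf e_x,C)-\mathbb Ef_q(z,C)=\kappa_q\,q(x). \tag{13}$$

Also $\mathbb Ef_q^2\le(\tau+1)\pi_q$. With norms taken in $L^2$ of the joint law of $(z,C)$, this gives

$$\|f_q/\kappa_q\|_2\le6\sqrt{10(\tau+1)\gamma/\epsilon}. \tag{14}$$

*Step 3: the factorization.* Let $\psi_x(z,C)$ be the ratio $P_{z-\mathbf e_x}(C)/P_z(C)$ clipped to $[e^{-\epsilon},e^\epsilon]$. Set it to one when the denominator vanishes. The two databases involved are equal or neighbors, so privacy gives

$$\sum_C\big|P_{z-\mathbf e_x}(C)-\psi_x(z,C)P_z(C)\big|\le2\delta.$$

Changing variables in the first expectation of (13) now yields

$$q(x)=\big\langle f_q/\kappa_q,\ g_x\psi_x-1\big\rangle+\eta_{qx},\qquad|\eta_{qx}|\le\frac{2\delta}{\kappa_q}\le\frac{120\,\delta\gamma}{\epsilon}.$$

By (12),

$$\|g_x\psi_x-1\|_2\le e^\epsilon\sqrt{e^{\epsilon^2}-1}+e^\epsilon-1\le6\epsilon.$$

Every column of $\eta$ has norm at most $120\sqrt k\,\delta\gamma/\epsilon\le\gamma/2$, so $\gamma_2(\eta)\le\gamma/2$. The triangle inequality and (14) give

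$$\gamma\le36\sqrt{10(\tau+1)\gamma\epsilon}+\gamma/2.$$

Rearranging proves the theorem. $\square$

The reference in Theorem 3 is a view with a single uniform block. Moreover, answers with error $w$ yield a checker with slack $2w$: clear $q$ when $|\tilde a_q-a_q|\le w$.

Taking $W=B$ therefore shows that the noise term of Theorem 2 is optimal up to $O(L^6)$ as a function of the failing queries, under the hypotheses of Theorem 3. This is a worst-case statement for each $B$. Particular databases, or accurate reference answers outside $B$, may permit smaller error.

### 6.2 Range Queries

Let $\Omega=[N]^d$ with $N\ge2$, and put $J=1+\lceil\log_2N\rceil$.

**Proposition 1.** Fix any partition of $\Omega$ into blocks. For each block, choose at most $s$ sets of $m$ attributes. Suppose that each query in $B$ is obtained from a block by narrowing its ranges within one of its chosen attribute sets. Then

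$$\gamma_2(B)\le\sqrt s\,(2J)^m.$$

*Proof.* Within each block, measure all products of dyadic intervals on each chosen attribute set. A record belongs to one block, and hence to at most $sJ^m$ measurements. Each query is a sum of at most $(2J)^m$ measurements. The resulting factorization has norm at most $\sqrt{sJ^m(2J)^m}$. $\square$

The bound does not depend on the number of blocks. CertView attains it, up to the factor in Theorem 2, without being given the partition or the attribute sets.

For a comparison with Table 1, let $W$ consist of all ranges on two attributes. Suppose that the failing set $B$ consists of the ranges on one unknown pair.

- A central cell lies in at least $N^4/16$ queries of $B$, so both sparse vector bounds are $\Omega(N^2)$.
- Split each attribute into two parts. Every parity of two attributes is then a signed sum of four queries. These $\binom d2$ parities are orthogonal on the resulting Boolean cube, so $\gamma_2(W)\ge\frac14\binom d2^{1/2}=\Omega(d)$.
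- The noise term of CertView is polylogarithmic in $d$, $N$ and $1/\delta$.

One could handle this particular example by grouping the queries by attribute pair. Theorem 2 needs no such grouping and competes with every subset of $W$.

### 6.3 Time and Space Efficiency

We count real arithmetic and assume exact solutions of (3). The algorithm solves at most $L^4(k+1)$ instances of that program. Its remaining work is polynomial in $k$, $L$ and the number of records, given query evaluations. In particular, it computes $j(x)$ only for occupied cells.

In the exact model, (3) has one constraint per cell. We do not claim polynomial time for that model on an exponentially large domain. Theorems 1 and 2 also hold for relaxed choices of $\mathcal P$, which can avoid this difficulty.

Fix $m$, and let $W$ list all ranges on each set of $m$ attributes. Consider positive semidefinite matrices $M$ indexed by the cells of all $m$-way marginal tables. Require each table's diagonal block to be a diagonal matrix of trace one. Let $b_q$ be the indicator vector of $q$ in its table, and let $\mathcal P$ consist of the matrices

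$$P_{qq'}=b_q^\top Mb_{q'}.$$

Every record gives such a matrix, and $P_{qq}\le1$. The constraints on $M$ are strictly feasible. By semidefinite duality, (3) is therefore a semidefinite program of size $(dN)^{O(m)}$.

Suppose that $B$ lies in $s$ of the tables. In the proof of (5), replace the Gram matrix by $s$ times the direct sum of the Gram matrices for those tables. Each diagonal block of $P$ is a convex combination of matrices $cc^\top$ of actual records. It thus contributes at most $1/s$ to $\operatorname{tr}(K^{-1}P_{EE})$. Hence the relaxed model satisfies

$$\Gamma(B)^2\le1+s(2J)^{2m}.$$

The output consists of the original view, one radius and a list of corrected answers. By Theorem 2, with probability at least $1-\delta$, that list contains only queries on which the view errs by more than $3w/7$.

## 7 Conclusion

We asked what it costs to give an arbitrary private view reliable error bars. For a fixed workload under approximate differential privacy, the factorization norm of the unknown failing queries suffices, up to a polylogarithmic factor. For every counting workload, with small $\delta$ and large databases, the factorization norm is also necessary in the worst case, even if the answers only have to be checked.

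The constants and the exponent six have not been optimized, and we make no claim about practical performance. It remains open whether one can match the optimal error of the failing set for small databases, and whether the queries can arrive online.
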